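\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avar}{avar}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{A Cheeger-type inequality for temperature assignments in reversible
parallel tempering and infinite swapping algorithms}
\author{Claude}
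\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel tempering and its infinite swapping limit are usually tuned and
monitored by watching how the particles move among the temperatures. We prove
that this motion controls the rate of convergence of the whole algorithm. The
setting is that of reversible jump Markov processes on a finite state space,
with a linear ladder of temperatures and an arbitrary energy landscape. Suppose
that the hottest dynamics has spectral gap at least $\lambda$, and let $\Lambda$
be the decay rate of the survival probability of one particle that is killed at
rate $\lambda$ while it holds the highest temperature. Then parallel tempering
with swap rate $a$ has spectral gap at least $\Lambda^2/(32a)$, for any number
of temperatures. The same holds for infinite swapping, with $a$ replaced by a
bound on the total jump rate times a polynomial in the number of temperatures. A
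similar quadratic inequality bounds the asymptotic variance of every bounded low
temperature observable by that of the temperature assignments. The exponent two
is optimal in each case. When parallel tempering swaps along a general connected
graph of distributions, we show that a model-independent lower bound on the gap
in terms of $\Lambda$ exists if and only if the graph is a tree.
\end{abstract}

\section{Introduction}

In \cite{ddn} Doll, Dupuis and Nyquist applied large deviation theory to a
diagnostic for parallel tempering (PT) and for its infinite swapping (INS) limit
\cite{dlpd}. The diagnostic, proposed in \cite{dpfld,dd}, is the fraction of
time that each particle spends at each temperature. Its limit is known in
advance, and \cite{ddn} shows that convergence to this limit is necessary for
the convergence of INS. In practice the implication is also used in the other
direction. Temperatures are chosen so as to shorten round trips \cite{ktht},
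equilibration times of spin glass simulations are read off from the temperature
walk \cite{bil}, and \cite{dd} asks how far the autocorrelations of the
temperature assignments can stand in for those of physical observables. Here we
prove implications of this kind. As in \cite{ddn} we work in continuous time,
with reversible jump processes on a finite state space. The only mixing
assumption is a lower bound $\lambda$ on the spectral gap of the hottest
dynamics.

The first main result, Theorem \ref{thm:main}, concerns the usual linear ladder
of $K$ temperatures. Kill one particle at rate $\lambda$ while it holds the
highest temperature, and let $\Lambda$ be the exponential decay rate of its
survival probability. Given $\lambda$, this number depends only on the law of
that particle's temperature trace. It is the value of an ergodic control problem
of the type studied in \cite{ddn}. We show that PT with swap rate $a$ satisfies
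\begin{equation}\label{eq:intro}
\gap\ \ge\ \frac{\Lambda^2}{32a}.
\end{equation}
The constant does not depend on $K$, the state space, the landscape or the
dynamics at the lower temperatures. There is a corresponding bound for INS, with
polynomial dependence on $K$. For both schemes we also bound the asymptotic
variance of every bounded low temperature observable in terms of that of the
temperature assignments.

As in Cheeger's inequality, the square cannot be removed. One might expect a
linear bound, on the grounds that a particle forgets its position whenever it is
heated (see, e.g., \cite{ymk}). However, a particle influences its swap
partners, and so can pass information on before it forgets. Proposition
\ref{prop:sharp} gives a model with three states, three temperatures and
acceptance probabilities of order one, in which every particle reaches the
highest temperature in mean time $O(1/p)$ while the relaxation time is of order
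$1/p^2$.

The second main result, Theorem \ref{thm:graph}, concerns ensembles indexed by
parameters other than a single temperature, a direction mentioned in \cite{ddn}.
Let PT swap along the edges of a fixed connected graph. If the graph is a tree,
a version of \eqref{eq:intro} holds with exponent $K+1$. If it contains a cycle,
the gap can be arbitrarily small although, from every initial state, every
particle reaches every vertex in bounded mean time.

Earlier lower bounds on the gap start from information about the landscape. They
use a decomposition into wells with control of their weights \cite{wsh,ls},
nondegenerate critical points at low temperature \cite{mstw,son}, or estimates
on the partition function \cite{rud}. The closest result we know is that of
Surjanovic, Syed, Bouchard-C\^ot\'e and Campbell \cite{ssbc}, who bound the
total variation error of the target component by a hitting time of the
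temperature index. They assume that each local move resamples the energy
independently at every temperature, which decouples the temperature walk from
the slow modes of the configurations. We need no such assumption. On the other
hand, \cite{ssbc} covers non-reversible swap schedules, which we do not treat.

Section \ref{sec:model} defines the two schemes and the quantities attached to
the temperature assignments. Section \ref{sec:tag} rewrites both schemes from
the point of view of one particle. The first main result and its large deviation
consequences are proved in Section \ref{sec:main}. Section \ref{sec:further}
contains the optimality of the exponent and the result on general graphs. A
combinatorial lemma needed for INS is left to the appendix.

\section{Parallel tempering and infinite swapping for jump Markov processes}
\label{sec:model}

Let $\cS$ be a finite set with at least two points and let $K\ge2$. For a
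potential $V$, a positive reference measure $\mu_0$ and temperatures
$0<\tau_1<\dots<\tau_K$, consider the probability measures
\begin{equation}\label{eq:gibbs}
\mu_k(x)\propto\mu_0(x)e^{-V(x)/\tau_k},\qquad \mu=\mu_1\times\dots\times\mu_K .
\end{equation}
We call $k$ the \emph{level}. The form \eqref{eq:gibbs} is used only for INS.
All results for PT hold for arbitrary positive probability measures
$\mu_1,\dots,\mu_K$.

The Dirichlet form of a chain with rates $r$ and reversible measure $m$ is
$\frac12\sum m(z)r(z,z')(g(z)-g(z'))^2$, and $m(z)r(z,z')$ is the
\emph{conductance} of the move from $z$ to $z'$. Let $\Gamma^k$ be a rate matrix
that is reversible for $\mu_k$, with Dirichlet form $\cE_k$. We assume
throughout that, for some $\lambda>0$,
\begin{equation}\label{eq:hot}
\lambda\Var_{\mu_K}(f)\le\cE_K(f)\quad\text{for all }f:\cS\to\mathbb R .
\end{equation}
The matrices $\Gamma^1,\dots,\Gamma^{K-1}$ need not be irreducible. Put
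$q=\sum_k\max_x|\Gamma^k_{x,x}|$, and note that $\lambda\le2q$.

\subsection{The two schemes}

We use the formulation in which particles exchange temperatures \cite{dlpd,ddn}.
Particle $i$ has position $y_i\in\cS$ and level $\sigma(i)$, where $\sigma$
belongs to the symmetric group $\Sigma_K$. Let
\[
\bar\pi(\y,\sigma)=\frac1{K!}\prod_{i=1}^K\mu_{\sigma(i)}(y_i).
\]
Under $\bar\pi$ the vector $\x$ of positions listed by level,
$x_k=y_{\sigma^{-1}(k)}$, has law $\mu$.

For PT the state is $z=(\y,\sigma)$ and we put $\pi=\bar\pi$. Particle $i$ jumps
according to $\Gamma^{\sigma(i)}$. Let $s_k$ be the transposition of $k$ and
$k+1$. For each $k<K$ the assignment $\sigma$ jumps to $s_k\sigma$ at rate
$a\,[1\wedge\bar\pi(\y,s_k\sigma)/\bar\pi(\y,\sigma)]$, where $a>0$ is the swap
rate.

For INS the state is $z=\y$ and $\pi$ is the $\y$-marginal of $\bar\pi$. For
either scheme write
\[
\rho_{ik}(z)=\bar\pi(\sigma(i)=k\mid z),
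\]
which for PT is an indicator. In INS particle $i$ jumps according to
$\sum_k\rho_{ik}(\y)\Gamma^k$.

Each scheme is an irreducible Markov process $Z$ that is reversible for $\pi$.
Let $\cE$ be its Dirichlet form. Call a function of $z$ \emph{symmetric} if it
is invariant under relabeling the particles, and define
\[
\gap=\inf_{F\text{ symmetric}}\frac{\cE(F)}{\Var_\pi(F)},\qquad
\gap_Z=\inf_{F}\frac{\cE(F)}{\Var_\pi(F)},
\]
with infima over nonconstant functions. For PT the symmetric functions are the
functions of $\x$, so $\gap$ is the spectral gap of the usual parallel tempering
process on $\cS^K$. The smaller number $\gap_Z$ also accounts for the labels.

Both schemes approximate $\mu$ by
$\eta_T=T^{-1}\int_0^T\bar\pi(\x\in\cdot\mid Z(t))\,dt$. In particular
$\mu_1(f)$ is estimated by the time average of the symmetric function
\[
\bar f(z)=\sum_i\rho_{i1}(z)f(y_i).
\]
The asymptotic variance of a time average has the standard variational form
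\begin{equation}\label{eq:avar}
\avar(g)=\lim_{T\to\infty}\frac1T\Var\Big(\int_0^Tg(Z(t))\,dt\Big)
=2\sup_F\frac{\Cov_\pi(g,F)^2}{\cE(F)} .
\end{equation}

\subsection{Particle-temperature associations}

The empirical measure of $Z$ satisfies a large deviation principle with the
convex rate function $J(\nu)=\cE(\sqrt{d\nu/d\pi})$; see \cite{dl}. Fix a
particle $i$. The fraction of time it spends at the highest temperature,
\[
\beta_T=\frac1T\int_0^T\rho_{iK}(Z(t))\,dt,
\]
is one component of the diagnostic of \cite{ddn}, and converges to $1/K$. We
measure the speed of the temperature assignments by three numbers, none of which
depends on $i$. The first is
\begin{equation}\label{eq:Lambda}
\Lambda=-\lim_{T\to\infty}\frac1T\log E\big[e^{-\lambda T\beta_T}\big]
=\min_\nu\{J(\nu)+\lambda\nu(\rho_{iK})\}
=\min_{g\ne0}\frac{\cE(g)+\lambda\pi(\rho_{iK}g^2)}{\pi(g^2)} .
\end{equation}
This is the principal eigenvalue of $Z$ killed at rate $\lambda\rho_{iK}$, and
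the value of the ergodic control problem of \cite[Section 4]{ddn} with running
cost $h=\lambda\rho_{iK}$. The other two are
\[
I_*=\min\Big\{J(\nu):\nu(\rho_{iK})\le\frac1{2K}\Big\},\qquad
\kappa=\avar(\rho_{i1}-\rho_{iK}).
\]
Thus $I_*$ is the large deviation rate for $\beta_T$ to fall to half of its
limit. For PT, $K\kappa/4$ is the integral over $[0,\infty)$ of the
autocorrelation function of $\rho_{i1}-\rho_{iK}$.

To treat the schemes together we use the following conventions:
\begin{equation}\label{eq:conv}
\begin{array}{llll}
\text{PT:}&a=\text{swap rate},&\hat\Lambda=\Lambda,&\hat\kappa=K\kappa/2;\\[3pt]
\text{INS:}&a=q,&\hat\Lambda=\Lambda/(5K^3),&\hat\kappa=2K^4\kappa+2K^3/q .
\end{array}
\end{equation}

\section{A tagged particle representation}\label{sec:tag}

Given a state $z$ and a label $i$, put $u=y_i$. Let the \emph{background} $v$
record the label $i$, the positions of the other particles and, for PT, the
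order in which $\sigma$ ranks those particles. Write $w=(u,v)$. Together with a
level $j$, the pair $w$ determines a state $z_j(w)$. For PT, particle $i$ is
placed at level $j$ and the others fill the remaining levels in the recorded
order. For INS, $z_j(w)=\y$ for all $j$. Note that in PT a swap involving the
tagged particle changes $j$ and leaves $w$ fixed.

Let $m_j$ be the law of $w$ when $(\y,\sigma)$ has law $\bar\pi$ and
$i=\sigma^{-1}(j)$. Then
\[
m_j(w)=\pi(z_j(w))\,\rho_{ij}(z_j(w))=\mu_j(u)\,\zeta_j(v)
\]
for a probability measure $\zeta_j$.

For each $j$ consider the chain in which $u$ and $v$ move independently, $u$
according to $\Gamma^j$ and $v$ as follows. For PT, $v$ makes all moves that do
not involve particle $i$ when that particle is at level $j$. For INS, particle
$n\ne i$ jumps according to the average of $\Gamma^{\sigma(n)}$ under
$\bar\pi(\,\cdot\mid\y,\sigma(i)=j)$, a law that does not depend on $u$. In both
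cases the motion of $v$ is reversible for $\zeta_j$. Let $\cH_j$ be the
Dirichlet form of the pair with respect to $m_j$. For a family
$G=(G_1,\dots,G_K)$ of functions of $w$ define
\[
\cV_k(G)=a\sum_w(m_k\wedge m_{k+1})(w)\,\big(G_k(w)-G_{k+1}(w)\big)^2,\qquad
\cQ(G)=\sum_{j=1}^K\cH_j(G_j)+\sum_{k=1}^{K-1}\cV_k(G).
\]

Suppose that $G_j(w)=g^i(z_j(w))$ for some functions $g^1,\dots,g^K$ of $z$,
where $i$ is the label recorded in $w$. For PT every family has this form. For
INS the families of this form are those that do not depend on $j$. For such $G$,
\begin{equation}\label{eq:ident}
\cQ(G)=\sum_i\cE(g^i),\qquad m_j(G_j)=\sum_i\pi(\rho_{ij}g^i),\qquad
m_j(G_j^2)=\sum_i\pi\big(\rho_{ij}(g^i)^2\big).
\end{equation}
For PT the first identity sorts the moves according to whether they change the
level of particle $i$. For INS it holds because a jump of particle $n$ from
$y_n$ to $y_n'$ has conductance
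$\sum_\sigma\bar\pi(\y,\sigma)\Gamma^{\sigma(n)}_{y_n,y_n'}$, and the terms with
$\sigma(i)=j$ give its conductance in $\cH_j$.

We identify a single function $F$ of $z$ with the family $F_j=F\circ z_j$. Then
\begin{equation}\label{eq:lift}
\cQ(F)=K\cE(F),\qquad\cH_j(F_j)\le\cE(F),\qquad\cV_k(F)\le2\cE(F).
\end{equation}
Indeed, for PT the map $z_j$ is a bijection carrying $m_j$ to $\pi$, the form
$\cH_j$ contains some of the moves of $Z$, and $\cV_k$ contains each swap
between levels $k$ and $k+1$ twice. For INS, $\cV_k(F)=0$, and summing the
conductances over $i$ gives $\cH_j(F_j)=\cE(F)$.

The next lemma holds all the information about temperature assignments that the
main theorem uses.

\begin{lemma}\label{lem:tag}
For either scheme and every family $G$,
\begin{align}
\hat\Lambda\sum_jm_j(G_j^2)&\le\cQ(G)+\lambda\,m_K(G_K^2),\label{eq:kill}\\
\big(m_1(G_1)-m_K(G_K)\big)^2&\le\hat\kappa\,\cQ(G).\label{eq:occ}
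\end{align}
\end{lemma}

\begin{proof}
Suppose first that $G$ is as in \eqref{eq:ident}. Apply \eqref{eq:Lambda} to
each $g^i$ and sum over $i$. This gives \eqref{eq:kill} with constant $\Lambda$.
Since $\rho_{i1}-\rho_{iK}$ has mean zero, \eqref{eq:avar} and the
Cauchy--Schwarz inequality give \eqref{eq:occ} with constant $K\kappa/2$. This
settles PT.

For INS put $\bar G(w)=\sum_j\rho_{ij}(\y)G_j(w)$, to which the preceding
paragraph applies, and let $\Delta=\sum_jm_j((G_j-\bar G)^2)$. Multiplying the
inequality of Lemma \ref{lem:uni} by $\pi(\y)$ and summing over $(\y,i)$ gives
\[
q\Delta\le\tfrac12K^3\sum_k\cV_k(G).
\]
The chain behind $\cH_j$ has total jump rate at most $q$, so
$\cH_j(h)\le2q\,m_j(h^2)$ for every $h$. Hence
\[
\cQ(\bar G)\le2\sum_j\cH_j(G_j)+4q\Delta\le2K^3\cQ(G).
\]
Taking $g=1$ in \eqref{eq:Lambda} shows that $\Lambda\le\lambda/K\le q$.
Therefore
\begin{align*}
\Lambda\sum_jm_j(G_j^2)&=\Lambda\sum_jm_j(\bar G^2)+\Lambda\Delta
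\le\cQ(\bar G)+2\lambda m_K(G_K^2)+2\lambda\Delta+q\Delta\\
&\le2\sum_j\cH_j(G_j)+2\lambda m_K(G_K^2)+9q\Delta ,
\end{align*}
which proves \eqref{eq:kill}. Finally,
$(m_1(\bar G)-m_K(\bar G))^2\le K^4\kappa\cQ(G)$, and replacing $\bar G$ by $G$
changes the difference of the means by at most
$\sqrt{2\Delta}\le(K^3\cQ(G)/q)^{1/2}$. This proves \eqref{eq:occ}.
\end{proof}

\section{Sufficiency of the diagnostic}\label{sec:main}

We can now state the first main result.

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:model},
\[
\gap\ge\frac{\Lambda^2}{32a}\quad\text{for PT},\qquad\qquad
\gap\ge\frac{\Lambda^2}{800K^6q}\quad\text{for INS}.
\]
Moreover, for either scheme, with the conventions \eqref{eq:conv}, every
$f:\cS\to[0,1]$ satisfies
\begin{equation}\label{eq:var}
\avar(\bar f)\le32\,a\,\hat\kappa\Big(\hat\kappa+\frac1\lambda\Big).
\end{equation}
\end{theorem}

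The theorem has the following consequences for hitting times, for large
deviations and for the labeled process.

\begin{corollary}\label{cor:main}
Under the same assumptions and conventions the following hold.
\begin{enumerate}
\item[(i)] For PT let $t_{\rm hit}$ be the maximum over initial states of the
mean time a given particle needs to reach level $K$. Then
\[
\frac1{\gap}\le32a\Big[\Big(1+\frac a\lambda\Big)t_{\rm hit}+\frac1\lambda\Big]^2 .
\]
\item[(ii)] For either scheme, the large deviation rate function $I$ of $\eta_T$
satisfies
\[
I(\gamma)\ge\frac{\hat\Lambda^2}{32a}\,\|\gamma-\mu\|_{TV}^2,\qquad
\text{where }\|\gamma-\mu\|_{TV}=\max_A|\gamma(A)-\mu(A)| .
\]
\item[(iii)] For either scheme,
\[
I_*\ge\frac{\gap_Z}{16K},\qquad
\Lambda\ge\min\Big\{I_*,\frac\lambda{2K}\Big\},\qquad
\gap_Z\ge\frac{\hat\Lambda^4}{(5Ka)^3}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
Consider a sequence of problems for which $K$, $a$ and $1/\lambda$ grow at most
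polynomially. By (iii), the labeled process has polynomial relaxation time if
and only if $1/I_*$ is polynomially bounded. In this sense a single component of
the diagnostic of \cite{ddn} gives a necessary and sufficient criterion. The
numbers $\Lambda$, $I_*$ and $\kappa$ describe the long time behavior of the
process. We make no claim that they can be estimated reliably from a short run,
which may miss a well altogether.
\end{remark}

To prove the theorem we wish to apply \eqref{eq:kill} to the part of $F$ that
depends on the tagged particle, that is, to $F_j(u,v)-c_j(v)$ with $c_j$ an
average of $F_j$ over $u$. The natural choice is the $\mu_j$-average. This fails,
because the difference between the $\mu_j$-average and the $\mu_{j+1}$-average
involves the very variances we are trying to bound. Instead we average against
signed measures whose successive differences are controlled by the local
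dynamics. They come from an electrical current in a one particle network (see
\cite{lp} for background).

Let $\omega_k=\mu_k\wedge\mu_{k+1}$. For a family $f=(f_1,\dots,f_K)$ of
functions on $\cS$ put
\begin{equation}\label{eq:D}
\cD(f)=\sum_{j=1}^K\cE_j(f_j)+a\sum_{k=1}^{K-1}\omega_k\big((f_k-f_{k+1})^2\big),
\qquad R=\sup_{f\ne0,\ f_1=0}\frac{\mu_K(f_K)^2}{\cD(f)} .
\end{equation}
Up to normalization $\cD$ is the Dirichlet form of simulated tempering, and $R$
is a resistance between the two ends of the ladder. The comparison in the next
lemma uses one particle test functions, in the spirit of \cite{zhe}.

\begin{lemma}\label{lem:R}
$R\le\min\{2/\hat\Lambda,\ \hat\kappa\}$.
\end{lemma}

\begin{proof}
Let $f_1=0$ and $G_j(u,v)=f_j(u)-\mu_K(f_K)$. Since
$\sum_v(m_k\wedge m_{k+1})(u,v)\le\omega_k(u)$, we have $\cQ(G)\le\cD(f)$. By
\eqref{eq:hot}, $\lambda m_K(G_K^2)\le\cD(f)$. As $G_1$ is the constant
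$-\mu_K(f_K)$ and $m_K(G_K)=0$, the two bounds follow from \eqref{eq:kill} and
\eqref{eq:occ}.
\end{proof}

The following lemma is the central step.

\begin{lemma}\label{lem:key}
For every function $F$ of $z$ there are functions $c_1,\dots,c_K$ of the
background alone such that the family $G_j(u,v)=F_j(u,v)-c_j(v)$ satisfies
\[
\cQ(G)+\lambda\,m_K(G_K^2)\le16\,aR\,\cE(F).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:hot} and the positivity of the $\omega_k$, the form $\cD$ is
positive definite on the space of families with $f_1=0$. Hence this space
contains a family $\phi$ such that $\cD(\phi,f)=-\mu_K(f_K)$ for all $f$ in the
space, and $\cD(\phi)=R$. Here $\cD(\cdot,\cdot)$ is the associated bilinear
form. Define signed measures on $\cS$ by
\[
\psi_k(u)=a\,\omega_k(u)\big(\phi_k(u)-\phi_{k+1}(u)\big)\quad(k<K),\qquad
\psi_K=\mu_K .
\]
Testing the equation for $\phi$ with a family that equals $h$ at level $k+1$ and
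vanishes elsewhere gives
\begin{equation}\label{eq:kirch}
\psi_k(h)-\psi_{k+1}(h)=\cE_{k+1}(\phi_{k+1},h),\qquad1\le k<K .
\end{equation}
In particular every $\psi_k$ has total mass one. Put $r_j=\cE_j(\phi_j)$ and,
for $k<K$, $b_k=\sum_u\psi_k(u)^2/\omega_k(u)$. Then
\begin{equation}\label{eq:budget}
\sum_{k<K}b_k+a\sum_jr_j=aR,\qquad b_k\ge\frac1{\omega_k(\cS)}\ge1,
\end{equation}
where the lower bound is the Cauchy--Schwarz inequality. Thus $aR\ge K-1$.

Define
\[
c_j(v)=\sum_u\psi_j(u)F_j(u,v).
\]
We bound the two parts of $\cQ(c)$ in turn. Set $b_K=1$, so that
$\sum_u\psi_j(u)^2/\mu_j(u)\le b_j$ for all $j$. For any two backgrounds $v$ and
$v'$,
\[
\big(c_j(v)-c_j(v')\big)^2\le b_j\sum_u\mu_j(u)\big(F_j(u,v)-F_j(u,v')\big)^2 .
\]
The jump rates of $v$ do not depend on $u$. So, by \eqref{eq:lift},
\begin{equation}\label{eq:hor}
\cH_j(c_j)\le b_j\cH_j(F_j)\le b_j\cE(F).
\end{equation}

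Next fix $v$ and $k<K$, and write
\[
c_k(v)-c_{k+1}(v)=\psi_k\big(F_k(\cdot,v)-F_{k+1}(\cdot,v)\big)
+(\psi_k-\psi_{k+1})\big(F_{k+1}(\cdot,v)\big).
\]
By \eqref{eq:kirch} and the Cauchy--Schwarz inequality,
\[
\big(c_k(v)-c_{k+1}(v)\big)^2\le
2b_k\sum_u\omega_k(u)\big(F_k(u,v)-F_{k+1}(u,v)\big)^2
+2r_{k+1}\cE_{k+1}\big(F_{k+1}(\cdot,v)\big).
\]
The product form of $m_k$ and $m_{k+1}$ gives
\[
\sum_u(m_k\wedge m_{k+1})(u,v)\le(\zeta_k\wedge\zeta_{k+1})(v),\qquad
\omega_k(u)\,(\zeta_k\wedge\zeta_{k+1})(v)\le(m_k\wedge m_{k+1})(u,v).
\]
Multiplying the bound on $(c_k-c_{k+1})^2$ by $a(\zeta_k\wedge\zeta_{k+1})(v)$
and summing over $v$, we obtain
\begin{equation}\label{eq:ver}
\cV_k(c)\le2b_k\cV_k(F)+2ar_{k+1}\cH_{k+1}(F_{k+1})\le(4b_k+2ar_{k+1})\,\cE(F).
\end{equation}

By \eqref{eq:budget}--\eqref{eq:ver}, $\cQ(c)\le(1+5aR)\cE(F)\le6aR\,\cE(F)$.
Also $\cQ(F)=K\cE(F)\le2aR\,\cE(F)$. Hence
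$\cQ(G)\le(\sqrt6+\sqrt2)^2aR\,\cE(F)\le15aR\,\cE(F)$. Finally, $c_K$ is the
$\mu_K$-average of $F_K$, so \eqref{eq:hot} gives
$\lambda m_K(G_K^2)\le\cH_K(F_K)\le\cE(F)\le aR\,\cE(F)$.
\end{proof}

\begin{remark}
The construction was suggested by the mountain climbing theorem \cite{whi},
which says that two paths between the same extreme heights can be traversed at
equal heights if backtracking is allowed. That theorem has been used to build
canonical paths in \cite{djm}. Here the two climbers are the tagged particle and
its background, and the negative part of $\psi_k$ plays the role of
backtracking.
\end{remark}

We will use the Efron--Stein inequality \cite[Theorem 3.1]{blm}. It states that
a function $F$ of independent variables $\xi_1,\dots,\xi_n$ satisfies
\[
\Var(F)\le\frac12\sum_jE\big(F-F^{(j)}\big)^2\le\sum_jE(F-c_j)^2,
\]
where $F^{(j)}$ is obtained by resampling $\xi_j$ and $c_j$ is any function of
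the variables other than $\xi_j$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $F$ be any function of $z$, and take $c$ and $G$ from Lemma \ref{lem:key}.
Under $\bar\pi$ the positions are independent given $\sigma$, and the background
of particle $\sigma^{-1}(j)$ is determined by $\sigma$ and the other positions.
The Efron--Stein inequality, \eqref{eq:kill}, and Lemmas \ref{lem:key} and
\ref{lem:R} therefore give
\begin{equation}\label{eq:cond}
E_{\bar\pi}\Var(F\mid\sigma)\le\sum_jm_j(G_j^2)
\le\frac{16aR}{\hat\Lambda}\cE(F)\le\frac{32a}{\hat\Lambda^2}\cE(F).
\end{equation}
If $F$ is symmetric then $E_{\bar\pi}[F\mid\sigma]$ is constant, so the left
side equals $\Var_\pi(F)$. Thus $\gap\ge\hat\Lambda^2/(32a)$, which is the
stated bound for each scheme.

For \eqref{eq:var} put $f_0(u,v)=f(u)-\mu_1(f)$, so that $|f_0|\le1$. Since $u$
and $v$ are independent under $m_1$,
\[
\Cov_\pi(\bar f,F)=m_1(f_0F_1)=m_1(f_0G_1).
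\]
Apply \eqref{eq:occ} to the family $|G|$ and use $\cQ(|G|)\le\cQ(G)$. This gives
\begin{align*}
|\Cov_\pi(\bar f,F)|\le m_1(|G_1|)
&\le m_K(G_K^2)^{1/2}+\big(\hat\kappa\cQ(G)\big)^{1/2}\\
&\le\Big(\frac1\lambda+\hat\kappa\Big)^{1/2}
\big(\lambda m_K(G_K^2)+\cQ(G)\big)^{1/2}.
\end{align*}
Now \eqref{eq:var} follows from Lemma \ref{lem:key}, the bound $R\le\hat\kappa$
and \eqref{eq:avar}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(i) Kill the particle at rate $\lambda$ while it is at level $K$. Before dying
it spends mean time $1/\lambda$ at that level, and so leaves it at most
$a/\lambda$ times on average. Hence its mean lifetime from any state is at most
$1/\lambda+(1+a/\lambda)t_{\rm hit}$. From the quasi-stationary distribution the
mean lifetime is $1/\Lambda$. Now apply the theorem.

(ii) By the contraction principle, $I(\gamma)$ is the infimum of $J(\nu)$ over
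those $\nu$ with $\sum_z\nu(z)\bar\pi(\x\in\cdot\mid z)=\gamma$. Averaging $\nu$
over relabelings preserves the constraint and, by convexity, does not increase
$J$. We may therefore assume that $g=\sqrt{d\nu/d\pi}$ is symmetric. Then
$J(\nu)\ge\gap\cdot(1-\pi(g)^2)$. By the Cauchy--Schwarz inequality,
\[
\|\gamma-\mu\|_{TV}^2\le\tfrac14\pi(|g^2-1|)^2
\le\tfrac14\pi\big((g-1)^2\big)\pi\big((g+1)^2\big)=1-\pi(g)^2 .
\]

(iii) Let $\nu(\rho_{iK})\le1/(2K)$, $g=\sqrt{d\nu/d\pi}$ and $t=\Var_\pi(g)$.
The triangle inequality in $L^2(\rho_{iK}\pi)$ gives
$(2K)^{-1/2}\ge\sqrt{(1-t)/K}-\sqrt t$. This is false if $t<1/(16K)$, which
proves the first inequality. The second is immediate from \eqref{eq:Lambda}.

For the third let $F$ be arbitrary, $h(\sigma)=E_{\bar\pi}[F\mid\sigma]$ and
$W=E_{\bar\pi}\Var(F\mid\sigma)$. Let $\mu^\sigma$ be the law of $\y$ given
$\sigma$. By \eqref{eq:budget} and Lemma \ref{lem:R}, the measure
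$\mu^\sigma\wedge\mu^{s_k\sigma}$ has mass at least
\[
\omega_k(\cS)^2\ge(aR)^{-2}\ge(\hat\Lambda/2a)^2 .
\]
In particular $\hat\Lambda\le2a$. Split $h(\sigma)-h(s_k\sigma)$ into three
differences by inserting $F(\y,\sigma)$ and $F(\y,s_k\sigma)$. For INS the
middle difference vanishes. Squaring, integrating against
$\mu^\sigma\wedge\mu^{s_k\sigma}$ and averaging over $\sigma$ gives, by
\eqref{eq:cond},
\[
\Big(\frac{\hat\Lambda}{2a}\Big)^2E\big(h(\sigma)-h(s_k\sigma)\big)^2
\le6W+\frac6a\cE(F)\le\frac{216a}{\hat\Lambda^2}\cE(F).
\]
The walk on $\Sigma_K$ that applies each $s_k$ at rate one has spectral gap
$2-2\cos(\pi/K)\ge4/K^2$; see \cite{clr}. Hence
\[
\Var(h)\le\frac{K^2}8\sum_kE\big(h(\sigma)-h(s_k\sigma)\big)^2
\le\frac{108K^3a^3}{\hat\Lambda^4}\cE(F).
\]
Also $W\le128a^3\hat\Lambda^{-4}\cE(F)\le16K^3a^3\hat\Lambda^{-4}\cE(F)$. Since
$\Var_\pi(F)=W+\Var(h)$, the proof is complete.
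\end{proof}

\section{Further qualitative properties}\label{sec:further}

This section shows that two features of Theorem \ref{thm:main}, the square and
the absence of cycles among the swaps, cannot be dispensed with. In both parts
we use that for PT the pair $(\x,\sigma(i))$ is itself a reversible Markov
chain. Since $\Lambda$ and $\kappa$ depend only on the law of the process
$\sigma(i)$, they can be computed from this chain.

\subsection{The exponent is optimal}

Let $\cS=\{0,1,2\}$ and $K=3$, and for small $p>0$ put
\[
\mu_1\propto(1,1,p),\qquad\mu_2\propto(p,1,1),\qquad\mu_3\propto(p^5,p^2,1).
\]
These measures have the form \eqref{eq:gibbs} with $V(x)=x$, because
$\mu_2/\mu_1\propto p^{-x}$ and $\mu_3/\mu_2\propto p^{-2x}$. Divide $\cS$ into
the wells $\{0\},\{1,2\}$ at level 1 and $\{0,2\},\{1\}$ at level 2, and let
level 3 have a single well. Under $\Gamma^k$ the position is resampled at rate
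one from $\mu_k$ conditioned on the current well. Thus \eqref{eq:hot} holds with
$\lambda=1$. For PT take $a=1$. Both mean acceptance probabilities are at least
$1/4-o(1)$.

\begin{proposition}\label{prop:sharp}
In this model, for both PT and INS, as $p\to0$,
\[
\Lambda\asymp p,\qquad\gap\asymp p^2,\qquad\kappa\asymp p^{-1},\qquad
\avar(\bar f)\asymp p^{-2}\quad\text{for }f=1_{\{0\}}.
\]
For PT, $t_{\rm hit}=O(1/p)$.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:main} it suffices, for the displayed relations, to prove
$\Lambda\ge cp$, $\kappa\le C/p$, $\gap\le Cp^2$ and $\avar(\bar f)\ge c/p^2$.
Here $c$ and $C$ denote positive constants independent of $p$.

Consider PT. We claim that each $(\x,j)$ is joined to $(\x,3)$ by a path of
bounded length whose moves have conductance at least $cp\mu(\x)$. Let $j\ne3$.
First move each coordinate to the heaviest point of its well, and do so again
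after every swap. This leads to a configuration with $x_1\in\{0,1\}$,
$x_2\in\{1,2\}$ and $x_3=2$, which has mass of order one. There are three cases.
\begin{itemize}
\item The tagged particle is at level 2 in position 1. The swap of
$(x_1,x_2)=(0,1)$ or $(1,1)$ takes it to level 1.
\item It is at level 1. At most one local move brings $(x_1,x_2)$ to one of
$(0,0)$, $(0,1)$, $(2,1)$, $(2,2)$. A swap then takes the particle into the well
$\{0,2\}$ of level 2.
\item It is at level 2 in position 2. The swap of $(x_2,x_3)=(2,2)$ takes it to
level 3.
\end{itemize}
Every configuration visited in these steps has mass at least $cp$. The last swap
does not change the configuration, and no other swap involves level 3. So the
other moves can now be undone with the tagged particle staying at level 3. This
proves the claim.

For $g=G_{\sigma(i)}(\x)$, the claim and the Cauchy--Schwarz inequality give
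$\mu((G_j-G_3)^2)\le C\cE(g)/p$ for each $j$. By \eqref{eq:Lambda} and
\eqref{eq:avar}, $\Lambda\ge cp$ and $\kappa\le C/p$. The same bounds hold for
INS, whose variational problems are those of PT restricted to functions of $\y$.
The mean lifetime of the killed chain $(\x,\sigma(i))$ from any of its $81$
states is at most the trace of its Green's matrix. Hence
$t_{\rm hit}\le81/\Lambda$.

Now let $F$ be the indicator of $B=\{x_1=0,\ x_2\in\{0,2\}\}$. It is unchanged
by local moves, $\mu(B)\to1/4$, and $\Cov_\mu(f(x_1),F)\to1/8$. Suppose that
$\x\in B$ and that a rearrangement $\x'$ of $\x$ lies outside $B$. If $x_3=1$
then $\mu(\x)=O(p^2)$. Otherwise $\x'$ has a 2 at level 1 and a 0 at a higher
level, so $\mu(\x')=O(p^2)$. In either case
\begin{equation}\label{eq:trap}
\mu(\x)\wedge\mu(\x')=O(p^2).
\end{equation}
For PT this gives $\cE(F)=O(p^2)$, and the bounds on $\gap$ and $\avar(\bar f)$
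follow by using $F$ as a test function. For INS use the symmetric function
$\tilde F=E_{\bar\pi}[F\mid\y]$. By \eqref{eq:trap},
$E_{\bar\pi}(F-\tilde F)^2=O(p^2)$. Since $F$ is unchanged by local moves,
$\cE(\tilde F)\le2qE_{\bar\pi}(F-\tilde F)^2=O(p^2)$. The variance of $\tilde F$
and its covariance with $\bar f$ have the same limits as for $F$, and the bounds
follow as before.
\end{proof}

\subsection{Swaps along a general graph}

Let $H$ be a connected simple graph on $\{1,\dots,K\}$. Attach to each vertex
$k$ an arbitrary positive probability measure $\mu_k$ on $\cS$ and a reversible
rate matrix $\Gamma^k$, and assume \eqref{eq:hot}. \emph{PT on $H$} attempts a
Metropolis swap at rate $a$ along each edge of $H$. The quantities $\cE$, $\gap$
and $\Lambda$ are defined as before.

\begin{theorem}\label{thm:graph}
\begin{enumerate}
\item[(i)] If $H$ is a tree, then PT on $H$ always satisfies
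\[
\gap\ge\frac\Lambda{5K}\Big(\frac\Lambda{2a}\Big)^K .
\]
\item[(ii)] If $H$ contains a cycle, there are models on a fixed state space,
indexed by $p\in(0,1)$, with $a=\lambda=1$ and $q\le K$, such that $\gap=O(p)$
while $\Lambda$ is bounded away from zero. In these models the mean time for any
particle to reach any level from any state is bounded uniformly in $p$.
\end{enumerate}
\end{theorem}

We do not know the best exponent for trees other than the ladder.

\begin{proof}[Proof of (i)]
Root the tree at $K$. For $j\ne K$ let $j'$ be the parent of $j$, and put
$\omega_j=\mu_j\wedge\mu_{j'}$. Let $\omega=\prod_{j\ne K}\omega_j$ be the
product measure, and $L=2a/\Lambda$. Applied to $g=G_{\sigma(i)}(\x)$,
\eqref{eq:Lambda} reads
\begin{equation}\label{eq:treekill}
\Lambda\sum_l\mu(G_l^2)\le K\cE(g)+\lambda\mu(G_K^2),
\end{equation}
and $K\cE(g)$ is the Dirichlet form of the chain $(\x,l)$ with weights
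$\mu(\x)$. We first pass from $\mu$ to $\omega\times\mu_K$, and then prove a
Poincar\'e inequality under the latter measure.

Let $U$ consist of a vertex $j\ne K$ and its descendants. Let $\mu_U$ and
$\cE_U$ be the invariant measure and the Dirichlet form of PT on $U$ alone. For
a function $F$ of $(x_l)_{l\in U}$ take $G_l=F1_{\{l\in U\}}$ in
\eqref{eq:treekill}. Moves inside $U$ contribute $|U|\cE_U(F)$. The only other
contribution comes from swaps along $\{j,j'\}$. Summed over the coordinates
outside $U$, their conductance is at most
$a\,\omega_j\times\mu_{U\setminus\{j\}}$. So for each $l\in U$ they contribute
at most $2a(\omega_j\times\mu_{U\setminus\{j\}})(F^2)$. Therefore
\begin{equation}\label{eq:step}
\mu_U(F^2)\le\Lambda^{-1}\cE_U(F)+L\,(\omega_j\times\mu_{U\setminus\{j\}})(F^2).
\end{equation}
Taking $F=1$ gives $\omega_j(\cS)\ge1/L$, and in particular $L\ge1$.

Now let $F$ be a function on $\cS^K$. Apply \eqref{eq:step} to the vertices
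$j\ne K$ in turn, parents before children, with the coordinates outside $U$ held
fixed. Those coordinates are integrated against measures dominated by the
corresponding $\mu_l$. We obtain, for every constant $c$,
\begin{equation}\label{eq:toomega}
\mu\big((F-c)^2\big)\le KL^K\Lambda^{-1}\cE(F)
+L^{K-1}(\omega\times\mu_K)\big((F-c)^2\big).
\end{equation}

For $u\in\cS$, $v=(v_j)_{j\ne K}$ and a vertex $l$, let $\x(u,v,l)$ be the
configuration with $u$ at $l$ and each $v_j$ at the endpoint of $\{j,j'\}$
farther from $l$. For each $l$ this is a bijection onto $\cS^K$, and
$\mu_l(u)\omega(v)\le\mu(\x(u,v,l))$. Moving $l$ across an edge performs the
swap along that edge. Put $f^v_l(u)=F(\x(u,v,l))$ and $h(v)=\mu_K(f^v_K)$, and
define $\cD$ as in \eqref{eq:D} with the edges of $H$. It follows that
$\sum_v\omega(v)\cD(f^v)\le2\cE(F)$. For each fixed $v$ apply
\eqref{eq:treekill} to $G_l(\x)=f_l^v(x_l)-h(v)$. As in Lemma \ref{lem:R}, the
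right side is at most $2\cD(f^v)$. Hence
\[
\sum_lB_l\le\frac4\Lambda\cE(F),\qquad\text{where }
B_l=\sum_{u,v}\mu_l(u)\omega(v)\big(f^v_l(u)-h(v)\big)^2 .
\]

Let $\tilde v$ be $v$ with $v_j$ replaced by $u$. Then
$\x(u,v,j)=\x(v_j,\tilde v,j')$ and
$\omega_j(u)\omega(v)=\omega_j(v_j)\omega(\tilde v)$. Consequently
\[
\sum_{u,v}\omega_j(u)\omega(v)\big(h(v)-h(\tilde v)\big)^2\le2B_j+2B_{j'}
\le\frac8\Lambda\cE(F).
\]
Let $c$ be the mean of $h$ under the normalized measure $\omega$. The
Efron--Stein inequality and $\omega_j(\cS)\ge1/L$ give
$\omega((h-c)^2)\le4(K-1)L\cE(F)/\Lambda$. Thus
\[
(\omega\times\mu_K)\big((F-c)^2\big)=B_K+\omega\big((h-c)^2\big)
\le\frac{4KL}\Lambda\cE(F).
\]
With \eqref{eq:toomega} this gives $\Var_\mu(F)\le5KL^K\cE(F)/\Lambda$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take a spanning tree and an edge $e_+$ outside it, and delete a tree edge $e_-$
lying on the cycle that $e_+$ closes. This splits the vertices into two
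connected sets $U$ and $U^c$, named so that $K\in U^c$. Both $e_+$ and $e_-$
cross between them.

Let $\cS$ be the set of pairs $(e,s)$, where $e$ is an edge of $H$ and
$s\in\{+,-\}$ is a sign. Let $\cS_k$ consist of the pairs with $k\in e$ such
that either $e$ does not cross or $e=e_s$. Each $\cS_k$ contains points of both
signs. Let $\mu_k$ be proportional to $1$ on $\cS_k$ and to $p$ elsewhere. Under
$\Gamma^k$ the position is resampled at rate one from $\mu_k$, conditioned on
the current sign if $k\in U$.

From any state, a swap along an edge $e$ that does not cross can be carried out
by moves whose rates are bounded below uniformly in $p$. Both particles jump to
points $(e,\cdot)$, keeping their signs, and the swap is then accepted with
probability one. The same is true of $e_s$ whenever the particle at its endpoint
in $U$ has sign $s$. A particle of sign $s$ in $U$ can therefore travel to $e_s$
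and leave $U$. A particle in $U^c$ can enter $U$ by meeting there a particle
that leaves in this way. So every particle can reach every level by a bounded
number of moves with rates bounded below. This bounds the mean hitting times. It
also bounds the mean lifetime of the killed particle, and hence $1/\Lambda$.

Let $F$ be the number of plus signs at the levels in $U$. Its variance is
bounded away from zero. It changes only when particles of opposite signs are
swapped along a crossing edge $\{k,l\}$. Since $\cS_k\cap\cS_l$ has at most one
point, the configuration before or after such a swap has mass $O(p)$. Hence
$\cE(F)=O(p)$, and so $\gap=O(p)$.
\end{proof}

\appendix
\section{An ancillary result}

The following Poincar\'e inequality for the level of one particle is the only
place where \eqref{eq:gibbs} is needed.

\begin{lemma}\label{lem:uni}
Assume \eqref{eq:gibbs}. Fix $\y$ and $i$, and let
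$\rho_j=\bar\pi(\sigma(i)=j\mid\y)$. For real numbers $G_1,\dots,G_K$ with mean
$\bar G=\sum_j\rho_jG_j$,
\[
\sum_j\rho_j(G_j-\bar G)^2\le\frac{K^3}2\sum_{k<K}
(\rho_k\wedge\rho_{k+1})(G_k-G_{k+1})^2 .
\]
\end{lemma}

\begin{proof}
We first show that for every level $l$,
\begin{equation}\label{eq:uni}
\min\Big\{\sum_{j<l}\rho_j,\ \sum_{j>l}\rho_j\Big\}\le\frac{K^2}4\rho_l .
\end{equation}
Number the particles so that $V(y_1)\le\dots\le V(y_K)$. Given $\y$, the weight
of $\sigma$ is proportional to $\exp(-\sum_nV(y_n)/\tau_{\sigma(n)})$. By the
rearrangement inequality it does not decrease when the levels of any set of
particles are reassigned among them in increasing order.

Suppose that $i\ge l$. Let $\sigma(i)<l$, and put $n=\sigma^{-1}(l)$. If $n<i$,
sort the levels of $n$ and $i$. If $n>i$, then only $l-2$ of the levels up to
$l$ remain for the $i-1\ge l-1$ particles numbered below $i$. So some $n'<i$ has
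$\sigma(n')>l$, and we sort the levels of $n'$, $i$ and $n$. In both cases we
get an assignment $\sigma'$ with $\sigma'(i)=l$ and at least the weight of
$\sigma$. We can recover $\sigma$ from $\sigma'$, the level $\sigma(i)<l$ and
one level in $\{l,\dots,K\}$, namely $l$ in the first case and $\sigma(n')$ in
the second. Thus
$\sum_{j<l}\rho_j\le(l-1)(K-l+1)\rho_l\le K^2\rho_l/4$. If $i\le l$, reversing
the order of both particles and levels gives the same bound for
$\sum_{j>l}\rho_j$. This proves \eqref{eq:uni}.

Let $P_k=\sum_{j\le k}\rho_j$. Using \eqref{eq:uni} with $l=k$ and with $l=k+1$,
\[
P_k(1-P_k)\le\min\{P_k,1-P_k\}\le\Big(1+\frac{K^2}4\Big)(\rho_k\wedge\rho_{k+1})
\le\frac{K^2}2(\rho_k\wedge\rho_{k+1}).
\]
Since $G_j-\bar G=\sum_{k<K}(G_k-G_{k+1})(1_{\{j\le k\}}-P_k)$, the
Cauchy--Schwarz inequality bounds the variance by
$K\sum_kP_k(1-P_k)(G_k-G_{k+1})^2$. The lemma follows.
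\end{proof}

\begin{thebibliography}{99}

\bibitem{bil} A. Billoire, L. A. Fernandez, A. Maiorano, E. Marinari,
V. Martin-Mayor, J. Moreno-Gordo, G. Parisi, F. Ricci-Tersenghi and
J. J. Ruiz-Lorenzo. Dynamic variational study of chaos: spin glasses in three
dimensions. arXiv:1709.09829, 2017.

\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem{clr} P. Caputo, T. M. Liggett and T. Richthammer. Proof of Aldous'
spectral gap conjecture. \emph{J. Amer. Math. Soc.} 23, 2010.

\bibitem{dd} J. D. Doll and P. Dupuis. On performance measures for infinite
swapping Monte Carlo methods. arXiv:1410.3780, 2014.

\bibitem{ddn} J. Doll, P. Dupuis and P. Nyquist. A large deviations analysis of
certain qualitative properties of parallel tempering and infinite swapping
algorithms. arXiv:1604.05703, 2016.

\bibitem{dpfld} J. D. Doll, N. Plattner, D. L. Freeman, Y. Liu and P. Dupuis.
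Rare-event sampling: occupation-based performance measures for parallel
tempering and infinite swapping Monte Carlo methods. arXiv:1208.6190, 2012.

\bibitem{dl} P. Dupuis and Y. Liu. On the large deviation rate function for the
empirical measures of reversible jump Markov processes. \emph{Ann. Probab.} 43,
2015.

\bibitem{dlpd} P. Dupuis, Y. Liu, N. Plattner and J. D. Doll. On the infinite
swapping limit for parallel tempering. \emph{Multiscale Model. Simul.} 10, 2012.

\bibitem{djm} M. Dyer, M. Jerrum and H. M\"uller. On the switch Markov chain for
perfect matchings. \emph{J. ACM} 64, 2017.

\bibitem{ktht} H. G. Katzgraber, S. Trebst, D. A. Huse and M. Troyer.
Feedback-optimized parallel tempering Monte Carlo. \emph{J. Stat. Mech.} P03018,
2006.

\bibitem{ls} H. Lee and Z. Shen. Improved bound for mixing time of parallel
tempering. arXiv:2304.01303, 2023.

\bibitem{lp} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}.
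Cambridge University Press, 2016.

\bibitem{mstw} G. Menz, A. Schlichting, W. Tang and T. Wu. Ergodicity of the
infinite swapping algorithm at low temperature. \emph{Stochastic Process. Appl.}
151, 2022.

\bibitem{rud} P. Rudzis. Spectral gap bounds for parallel tempering derived from
the partition function. arXiv:2612.04551, 2026.

\bibitem{son} S. Son. Rapid convergence of tempering chains to multimodal Gibbs
measures. arXiv:2604.04823, 2026.

\bibitem{ssbc} N. Surjanovic, S. Syed, A. Bouchard-C\^ot\'e and T. Campbell.
Uniform ergodicity of parallel tempering with efficient local exploration.
arXiv:2405.11384, 2024.

\bibitem{whi} J. V. Whittaker. A mountain-climbing problem. \emph{Canad. J.
Math.} 18, 1966.

\bibitem{wsh} D. B. Woodard, S. C. Schmidler and M. Huber. Conditions for rapid
mixing of parallel and simulated tempering on multimodal distributions.
\emph{Ann. Appl. Probab.} 19, 2009.

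\bibitem{ymk} B. Yucesoy, J. Machta and H. G. Katzgraber. Correlations between
the dynamics of parallel tempering and the free-energy landscape in spin
glasses. arXiv:1210.6290, 2012.

\bibitem{zhe} Z. Zheng. On swapping and simulated tempering algorithms.
\emph{Stochastic Process. Appl.} 104, 2003.

\end{thebibliography}
\end{document}
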